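# NO-GAP CONDITIONS OF THE WEAK OPTIMALITY FOR PROBLEMS LINEAR IN THE CONTROL WITH HIGHER ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a problem linear in an unconstrained vector control, with endpoint constraints and with regular state constraints of orders at least two that are inactive at the ends of the time interval. We prove that quadratic growth of the violation function in the Goh–Dmitruk order is equivalent to positivity of the second variation plus an explicit envelope term, for multipliers satisfying the Goh condition and a strengthened Legendre condition. The contact sets may be arbitrary closed sets, the tangencies may have any degree, and strict complementarity is not required. If no two state constraints are active simultaneously, the endpoint constraints are arbitrary and the multipliers may be non-unique. Otherwise we assume a controllability condition and, for constraints of order four, continuity of the control at simultaneous contacts. A similar criterion follows for problems nonlinear in the control when the reference control is Lipschitz continuous; there, first order constraints are allowed under the strengthened Legendre condition.

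**Keywords.** Contact set; Envelope effect; Goh transformation; No-gap conditions; Singular extremal; State constraint.

**2020 Mathematics Subject Classification.** 49K15, 49K27.

## 1. Statement of the Problem and the Main Result

We study the following Problem A on a fixed interval $[0,T]$:

$$\varphi_0(x(0),x(T))\to\min, \tag{1.1}$$

$$\varphi_i(x(0),x(T))\le 0,\quad i=1,\dots,d(\varphi),\qquad \eta(x(0),x(T))=0, \tag{1.2}$$

$$\dot x=f(t,x)+F(t,x)\,u, \tag{1.3}$$

$$\Phi_j(t,x(t))\le 0\quad\text{on }[0,T],\qquad j=1,\dots,m. \tag{1.4}$$

Here $x\in AC^n$, $u\in L_\infty^r$, the function $\eta$ is vector-valued, $F$ has columns $F_1,\dots,F_r$, and all data are of class $C^\infty$. A *process* is a pair $w=(x,u)$ satisfying (1.3). We identify it with $(x(0),u)$, and a *weak minimum* is a local minimum in the norm $|x(0)|+\|u\|_\infty$.

Without (1.4), no-gap conditions for this problem were obtained by Dmitruk [1, 2], with no assumptions on the reference process. With state constraints, the second variation must be supplemented by the envelope term of Kawasaki [5]; see also [6]. This term is known to give necessary conditions. The explicit no-gap results [7]–[10], however, presuppose a finite structure of the contact set. That is a real restriction, since contact points of a high order constraint accumulate even in very simple problems [13]. Our goal is a no-gap theorem with no hypothesis on this structure.

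Fix an admissible process $\widehat w$ with zero cost, and let $I\ni0$ be the set of active indices $i$. Put

$$s_j(t)=-\Phi_j(t,\widehat x(t)),\qquad \Delta_j=\{t:\ s_j(t)=0\}.$$

Constraints with empty *contact set* $\Delta_j$ are discarded. A *variation* is an element $h=(\bar x(0),\bar u)$ of $W=\mathbb R^n\times L^r_\infty$. It generates the functions

$$\dot{\bar x}=f_x\bar x+(F_x\bar x)\widehat u+F\bar u,\qquad y(t)=\int_0^t\bar u\,dt,\qquad z_j=z_j[h]=\Phi_{jx}\,\bar x.$$

Let $Lh=(\varphi_i'h,\ i\in I;\ \eta'h)\in\mathbb R^d$ be the vector of linearized endpoint functions. Set $\Phi_j^{(0)}=\Phi_j$ and $\Phi_j^{(l+1)}=\Phi^{(l)}_{jt}+\Phi^{(l)}_{jx}f$. We impose two assumptions.

**A1)** All $\Delta_j$ lie in $(0,T)$. There are integers $p_j\ge1$ such that $\Phi^{(l)}_{jx}F\equiv0$ for $l<p_j$. For every $t$, the rows $\nu_j(t)=(\Phi^{(p_j)}_{jx}F)(t,\widehat x(t))$, taken over those $j$ for which $t\in\Delta_j$, are linearly independent.

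The number $q_j=p_j+1\ge2$ is the *order* of the constraint.

**A2)** At least one of the following holds:

(i) the sets $\Delta_j$ are pairwise disjoint;

(ii) the components of $L$ other than $\varphi_0'$ are linearly independent on the subspace
$$W_0=\{h\in W:\ z_j[h]=0\text{ near }\Delta_j\text{ for all }j\},$$
and $\widehat u$ is continuous at every point where a constraint of order 4 is active together with another state constraint.

For a single state constraint, A2 holds automatically.

As in [1], the order of minimum and the violation function are

$$\gamma(h)=|\bar x(0)|^2+\int_0^T|y|^2dt+|y(T)|^2,\qquad \sigma(w)=\sum_{i\in I}\varphi_i^++|\eta|+\sum_j\max_t\Phi_j^+(t,x(t)).$$

The completion of $W$ in the norm $\sqrt\gamma$ is $\mathcal H=\mathbb R^n\times L_2^r\times\mathbb R^r$. By (2.2) below, $L$ and $z_j$ extend continuously to $\mathcal H$, with $z_j$ in the Sobolev space $W_2^{p_j}\subset C^{p_j-1}$. The *critical cone* is

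$$K=\{h\in\mathcal H:\ \varphi_i'h\le0\ (i\in I),\ \ \eta'h=0,\ \ z_j\le0\text{ on }\Delta_j\text{ for all }j\}.$$

Let $\Lambda$ be the cone of *multipliers* $\lambda=(\alpha,\beta,\mu)$. This means that $\alpha_i\ge0$, each $\mu_j\ge0$ is a measure on $\Delta_j$, and

$$\sum_{i\in I}\alpha_i\varphi_i'h+\beta\eta'h+\sum_j\int z_j[h]\,d\mu_j=0\qquad\text{for all }h\in W. \tag{1.5}$$

It follows that for $h\in K$,

$$\operatorname{supp}\mu_j\subset Z_j(h):=\{t\in\Delta_j:\ z_j(t)=0\}. \tag{1.6}$$

With $l=\sum\alpha_i\varphi_i+\beta\eta$ and $H=\psi(f+Fu)$, condition (1.5) says that there is a function $\psi$ of bounded variation such that

$$d\psi=-H_x\,dt+\sum\Phi_{jx}\,d\mu_j,\qquad \psi(0)=l_{x_0},\qquad\psi(T)=-l_{x_T},\qquad \psi F=0.$$

The second variation is

$$\Omega[\lambda](h)=l''\big(\bar x(0),\bar x(T)\big)^2-\int_0^T\big((H_{xx}\bar x,\bar x)+2(H_{ux}\bar x,\bar u)\big)dt+\sum_j\int(\Phi_{jxx}\bar x,\bar x)\,d\mu_j .$$

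Put $F_0=\partial_t+f$, $\widehat u_0=1$, $[X,Y]=Y'X-X'Y$, and define the $r\times r$ matrices

$$V_{ab}=-\psi[F_a,F_b],\qquad R_{ab}=\sum_{c=0}^r\widehat u_c\,\psi[F_b,[F_c,F_a]].$$

If $V\equiv0$ (the Goh condition [3]), then $\Omega[\lambda]$ extends continuously to $\mathcal H$. Let $\dot\mu_j$ be the density of the absolutely continuous part of $\mu_j$. Denote by $G$ the set of all $\lambda\in\Lambda$ such that $V\equiv0$ and, for some $c>0$ and almost all $t$,

$$(R(t)v,v)\ge c|v|^2\quad\text{if }\ \nu_j(t)v=0\text{ for all }j\text{ with }q_j=2,\ \dot\mu_j(t)>c. \tag{1.7}$$

When all $q_j\ge3$, condition (1.7) is simply $R(t)\ge c$. Note that $0\notin G$.

It remains to define the envelope term. Put $\kappa_j(t)=\liminf_{t'\to t}s_j(t')/(t'-t)^4$. For $h\in K$ and $t\in Z_j(h)$, let

$$e_j(t,h)=\begin{cases}\dot z_j(t)^2/\ddot s_j(t), & q_j\ge3,\ \ (\ddot s_j(t),\dot z_j(t))\ne(0,0),\\[2pt] (\ddot z_j(t)^+)^2/(8\kappa_j(t)), & q_j\ge4,\ \ \ddot s_j(t)=\dot z_j(t)=0,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{1.8}$$

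Here $0/0=0$, and a positive number divided by zero is $+\infty$. Outside $Z_j(h)$ put $e_j=0$. Summing over the atoms of the measures, we set

$$\Theta[\lambda](h)=\sum_j\sum_t\mu_j(\{t\})\,e_j(t,h)\ \in[0,+\infty].$$

The function $e_j$ can be nonzero only at isolated zeros of $z_j$, so also $\Theta[\lambda](h)=\sum\int e_j\,d\mu_j$.

**Theorem 1.1.** *Let A1 and A2 hold.*

*a) Suppose that $G\ne\varnothing$ and that $\eta'$ is surjective on $W$. If $\widehat w$ delivers a weak minimum, then for every $h\in K$ there is a nonzero $\lambda$ in the closure of $G$ such that*

$$\Omega[\lambda](h)+\Theta[\lambda](h)\ge0. \tag{1.9}$$

*b) The estimate*

$$\sigma(w)\ge c\,\gamma(w-\widehat w) \tag{1.10}$$

*holds with some $c>0$ for all processes in a neighborhood of $\widehat w$ if and only if $G\neq\varnothing$ and for every nonzero $h\in K$ there is $\lambda\in G$ such that*

$$\Omega[\lambda](h)+\Theta[\lambda](h)>0. \tag{1.11}$$

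Estimate (1.10) implies a strict weak minimum with quadratic growth of the cost. The cone $\Lambda$ is finite-dimensional (Section 2.2), so the closure in a) is unambiguous.

Whatever the order of the constraint, only quadratic and quartic tangencies give finite nonzero terms in $\Theta$. For $q_j\ge4$, an atom at any flatter tangency acts just as the constraints $\dot z_j(t)=0$, $\ddot z_j(t)\le0$.

**Example.** On $[-1,1]$, let $x^{(4)}=u$, $x(t)\le0$, and $\widehat x=-t^4+\frac12|t|^5$. Fix $x,\dot x,\ddot x,\dddot x$ at $t=-1$ and $\dot x,\ddot x,\dddot x$ at $t=1$ at their reference values, require $x(1)\ge-\frac12$, and minimize

$$\frac12\int_{-1}^1\dddot x^{\,2}dt-60\,x(1)-\frac\rho2\Big(x(1)+\frac12\Big)^2 .$$

The multiplier is unique up to a factor, with $\alpha_0=1$, $\mu=120\,\delta_0$ and $R=1$. On $K$ we have $z(0)=0$, $z(1)\ge0$ and $\Omega=\int\dddot z^{\,2}dt-\rho z(1)^2$. Further, $\Theta=15(\ddot z(0)^+)^2$ if $\dot z(0)=0$, and $\Theta=+\infty$ otherwise.

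For $z(1)=1$, $\dot z(0)=0$, $\ddot z(0)=b$, the least value of the integral is $720-120b+18b^2$, attained by a piecewise quintic. Minimizing $720-120b+18b^2+15(b^+)^2$, we find that (1.10) holds exactly for $\rho<6720/11$, and that there is no weak minimum for $\rho>6720/11$. Omitting the quartic term would give the wrong threshold $520$.

Let us compare Theorem 1.1 with earlier results. For problems linear in the control, Aronna, Bonnans and Goh [10] treat a scalar control and one first order state constraint with finitely many arcs. Like [11], they allow control bounds. Neither control bounds nor first order constraints are covered by Theorem 1.1.

For problems satisfying the strengthened Legendre condition, Bonnans and Hermant [7, 8] treat any order, assuming finitely many junction points and $\ddot s_j>0$ at the essential touch points of higher order constraints. Non-unique multipliers are allowed in [9] under hypotheses of the same kind. In Section 7 we obtain a criterion for that class without these hypotheses. Christof and Wachsmuth [12] give abstract no-gap conditions through a curvature functional, which has to be computed, and whose regularity has to be proved, for each constraint set.

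From [1] we take the asymmetric two-norm estimate and the narrowing of the multiplier set by a minimax argument. The form of the growth condition goes back to [4]. The main new step is Lemma 6.1. It approximates a critical variation by variations that produce an envelope effect at only finitely many points, without changing the endpoint functionals.

## 2. Second Order Expansions

**2.1. Goh transformation.** We use the standard passage to coordinates in which the reference flow is trivial; see [16]. Let $\mathcal X(t,\xi)$ solve (1.3) with $u=\widehat u$ and the initial value $\widehat x(0)+\xi$. The substitution $x=\mathcal X(t,\xi)$, $u=\widehat u+\bar u$ gives

$$\dot\xi=\sum_a\bar u_a\,g_a(t,\xi),\qquad g_a=\mathcal X_\xi^{-1}F_a(t,\mathcal X).$$

The fields $g_a$ and their $\xi$-derivatives are Lipschitz in $t$, and $\dot g_a=\partial_tg_a$ is the pull-back of $\sum_{c=0}^r\widehat u_c[F_c,F_a]$. Put $\Psi_j^{(l)}=\Phi_j^{(l)}(t,\mathcal X)$. Regarding vector fields as differential operators, we have by A1

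$$g_a\Psi_j^{(l)}=0,\qquad\partial_t\Psi_j^{(l)}=\Psi_j^{(l+1)},\qquad l<p_j. \tag{2.1}$$

Thus, along any process, the $l$-th derivative of $\Phi_j(t,x(t))$ is $\Psi_j^{(l)}(t,\xi(t))$ for $l\le p_j$.

From now on, $\bar x$ is written in the new coordinates. So $\dot{\bar x}=B\bar u$, where $B(t)$ has columns $g_a(t,0)$. Put $c_j^l(t)=\Psi^{(l)}_{j\xi}(t,0)$. Then $c_j^lB=0$ for $l<p_j$, $c_j^{p_j}B=\nu_j$, and

$$\bar x=By+\bar\xi,\qquad \bar\xi=\bar x(0)-\int_0^t\dot By\,dt,\qquad z_j^{(l)}=c_j^l\bar x\ \ (l\le p_j),\qquad z_j^{(p_j)}=\nu_jy+c_j^{p_j}\bar\xi. \tag{2.2}$$

Let $\mathcal F(h)\in\mathcal Y=\mathbb R^d\times (C[0,T])^m$ be the collection of the values $\varphi_i$ ($i\in I$), $\eta$, $\Phi_j(\cdot,x(\cdot))$ on the process $\widehat w+h$. Write $\mathcal F'=\mathcal F'(0)$ and $Q=\mathcal F''(0)$. As usual, $\Omega[\lambda]=\langle\lambda,Q\rangle$ for $\lambda\in\Lambda$.

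**Lemma 2.1.** *For small $h\in W$ and all $k\in W$,*

$$\|\mathcal F(h)-\mathcal F(0)-\mathcal F'h-\tfrac12Q(h)\|\le C\|h\|\gamma(h), \tag{2.3}$$

$$\|Q(h,k)\|\le C\|h\|\sqrt{\gamma(k)}, \tag{2.4}$$

$$\|\Phi_j(\cdot,x(\cdot))+s_j-z_j[h]\|_{W_2^{p_j}}\le C\|h\|\sqrt{\gamma(h)}. \tag{2.5}$$

*Moreover,*

$$\Omega[\lambda](h)=\int_0^T\Big((Ry,y)+\sum V_{ab}\,y_a\bar u_b\Big)dt+\Omega_0[\lambda](h), \tag{2.6}$$

*where the quadratic form $\Omega_0[\lambda]$ is weakly sequentially continuous on $\mathcal H$, and $V$ is continuous in $t$.*

*Proof.* Introduce the fields $X=\sum\bar u_ag_a$ and $Y=\bar x(0)+\int_0^tX\,dt$, so that $\bar x=Y(t,0)$. Put

$$\tilde x=\int_0^t(X'Y)(t,0)\,dt,\qquad \xi_1=\xi-\bar x,\qquad \xi_2=\xi_1-\tilde x.$$

By (2.2), $\|\bar x\|_2+|\bar x(T)|\le C\sqrt\gamma$. Since $|\dot\xi_1|\le C\|h\|\,|\xi|$, the Gronwall lemma gives $\|\xi_1\|_C+\|\dot\xi_1\|_2\le C\|h\|\sqrt\gamma$. Together with (2.1), this yields (2.5). Next,

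$$\dot\xi_2=\sum\bar u_a\,g_a'(t,0)\,\xi_1+O(\|h\|\,|\xi|^2).$$

Integrating by parts with $\bar u=\dot y$, we get $|\xi_2(t)|\le C\|h\|\sqrt\gamma\,(|y(t)|+\sqrt\gamma)$. Hence $\|\xi_2\|_1+|\xi_2(T)|\le C\|h\|\gamma$. Now (2.3) follows from Taylor's formula, applied to the endpoint functions and to the right-hand side of

$$\Phi_j(t,x(t))=\Psi_j(0,\xi(0))+\int_0^t\Psi_j^{(1)}(t,\xi(t))\,dt.$$

To compute $Q$, note that $2\tilde x=Y'Y+\int_0^t[Y,X]\,dt$ at $\xi=0$. Write $Y=\sum y_ag_a+U$, where $U=\bar x(0)-\int_0^t\sum y_a\dot g_a\,dt$. Integration by parts gives $\int_0^t[Y,X]\,dt=\sum y_b[U,g_b]+A(t)$ at $\xi=0$, with

$$A(t)=\int_0^t\Big(\sum y_a\bar u_b[g_a,g_b]+\sum y_ay_b[\dot g_a,g_b]-\sum y_b[U,\dot g_b]\Big)(t,0)\,dt. \tag{2.7}$$

Since $g_a\Psi_j=0$, we have $Y^2\Psi_j+\sum y_b[U,g_b]\Psi_j=U^2\Psi_j$. Therefore the $j$-th state component of $Q$ is

$$Q_j(h)(t)=(U^2\Psi_j)(t,0)+c_j^0(t)A(t). \tag{2.8}$$

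Each endpoint component is the gradient in $\xi(T)$ applied to $A(T)$, plus a quadratic form in $\bar x(0)$, $y(T)$, $U(T,0)$, $U'(T,0)$.

Only the first sum in (2.7) contains $\bar u$. The vectors $G_{ab}(t)=[g_a,g_b](t,0)$ are Lipschitz, and for two variations $h,k$,

$$\int_0^ty_a^h\bar u_b^k\,G_{ab}\,dt=(y_a^hy_b^k\,G_{ab})(t)-\int_0^t(\bar u_a^hG_{ab}+y_a^h\dot G_{ab})\,y_b^k\,dt. \tag{2.9}$$

The first term on the right does not contribute to (2.8), because $c_j^0G_{ab}=0$. This proves (2.4).

In the new coordinates, $-\psi(t)=l_{\xi_T}+\sum\int_{(t,T]}c_j^0\,d\mu_j$. By Fubini's theorem, the terms containing $A$ contribute $-\int\psi\dot A\,dt$ to $\langle\lambda,Q\rangle$. This gives (2.6), since $U(\cdot,0)$ and $U'(\cdot,0)$ depend compactly on $h\in\mathcal H$ as elements of $C$. Finally, $V_{ab}=-\psi G_{ab}$ has no jumps, again because $c_j^0G_{ab}=0$. □

**2.2. A right inverse for the state constraints.**

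**Lemma 2.2.** *There are neighborhoods $O_j$ of $\Delta_j$ and a linear operator $P:\prod_jW_\infty^{q_j}[0,T]\to W$ such that $z_j[P\zeta]=\zeta_j$ on $O_j$ and*

$$\|P\zeta\|\le C\sum\|\zeta_j\|_{W_\infty^{q_j}},\qquad\sqrt{\gamma(P\zeta)}\le C\sum\|\zeta_j\|_{W_2^{p_j}}.$$

*Proof.* By A1 and a partition of unity, there are Lipschitz vectors $D_1(t),\dots,D_m(t)\in\mathbb R^r$ and neighborhoods $O_j'$ of $\Delta_j$ such that

$$\nu_j(t)D_i(t)=\delta_{ij}\qquad\text{for }t\in O_j'\text{ and all }i. \tag{2.10}$$

We take each $O_j'$ to be a finite union of intervals with closure in $(0,T)$. Since $z_j^{(q_j)}=\dot c_j^{p_j}\bar x+\nu_j\bar u$, the feedback

$$\bar u=\sum_iD_i\,(v_i-\dot c_i^{p_i}\bar x),\qquad\bar x(0)=0,$$

gives $z_j^{(q_j)}=v_j$ on $O_j'$ for any bounded functions $v_j$.

Take $\chi\in C_c^\infty(0,T)$ equal to 1 on all $O_j'$, and let $P_0\zeta$ correspond to $v_j=(\chi\zeta_j)^{(q_j)}$. The first estimate for $P_0$ is clear. With $\omega=\sum|(\chi\zeta_j)^{(p_j)}|$, one integration by parts and (2.2) give

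$$|y(t)|\le C\omega(t)+C\int_0^t(\omega+|y|)\,dt.$$

Since $\omega(T)=0$, the second estimate follows from the Gronwall lemma.

The defect $\zeta_j-z_j[P_0\zeta]$ is a polynomial of degree less than $q_j$ on each component of $O_j'$. Obtain $O_j\supset\Delta_j$ by removing a short initial piece from each component. Any such family of polynomials is realized on the sets $O_j$ by some variation. Indeed, proceed from left to right. When $t$ enters a component of $O_j'$, the values $z_j,\dots,z_j^{(p_j)}$ are known. Take for $v_j$ the $q_j$-th derivative of a smooth function that has these initial values and equals the required polynomial after the initial piece.

These families form a finite-dimensional space, so the realization can be chosen linear and bounded. Adding it to $P_0\zeta$, we obtain $P\zeta$. □

By this lemma, a solution of (1.5) with signed measures is determined by $(\alpha,\beta)$. Hence *the linear span of $\Lambda$ is finite-dimensional*.

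## 3. The Extremal Near an Isolated Zero of a Critical Variation

The first lemma is a junction condition of a classical type; cf. [14].

**Lemma 3.1.** *Let $\lambda\in G$. Suppose that near $t_0\in(0,T)$ all the measures vanish, except for a possible atom of one measure $\mu_j$ at $t_0$. If there is no atom, then $\widehat u\in C^\infty$ near $t_0$. If $p_j\ge3$, then in any case $\widehat u\in C^{p_j-3}$ near $t_0$.*

*Proof.* For an iterated bracket $X$ of $F_0,\dots,F_r$ other than $F_0$, write $\langle X\rangle=\psi X(t,\widehat x)$. On each side of $t_0$,

$$\tfrac d{dt}\langle X\rangle=\sum_{b=0}^r\widehat u_b\langle[F_b,X]\rangle. \tag{3.1}$$

From $\psi F=0$ and $V=0$ we get $\langle[F_c,F_a]\rangle=0$ for $0\le c\le r$, $1\le a\le r$. Differentiating, we obtain

$$\langle[F_0,[F_c,F_a]]\rangle+\sum_{b=1}^r\widehat u_b\langle[F_b,[F_c,F_a]]\rangle=0.$$

This is a linear system $\mathcal A\widehat u=\mathcal B$. The rows of $R$ are bounded combinations of the rows of $\mathcal A$, and $R\ge c$ near $t_0$ by (1.7). Hence $\mathcal A$ is uniformly injective, and $\widehat u=(\mathcal A^*\mathcal A)^{-1}\mathcal A^*\mathcal B$.

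By (3.1), $\widehat u$ is smooth on each side of $t_0$. Its $i$-th derivative is a smooth function, the same on both sides, of the quantities $\langle X\rangle$ with $X$ of length at most $i+3$.

The jump of $\langle X\rangle$ at $t_0$ is $\mu_j(\{t_0\})X\Phi_j$. If $X$ has length at most $p_j$, then $X\Phi_j\equiv0$. Indeed, in each monomial of $X$, the first of the fields $F_1,\dots,F_r$ to act is applied to some $\Phi_j^{(l)}$ with $l<p_j$. Both assertions follow. □

**Corollary 3.2.** *Let $G\ne\varnothing$, $h\in K$ and $q_j\ge4$. If $t_0\in\Delta_j$ is an isolated zero of $z_j$ and $\ddot s_j(t_0)=0$, then*

$$s_j(t)=\kappa_j(t_0)(t-t_0)^4+o((t-t_0)^4).$$

*Proof.* Since $s_j\ge0$, its derivatives up to the third vanish at $t_0$. It suffices to show that $s_j^{(4)}$ is continuous at $t_0$. This is clear for $q_j\ge5$. For $q_j=4$ we need continuity of $\widehat u$ at $t_0$. It holds by A2(ii) if another constraint is active at $t_0$, and by (1.6) and Lemma 3.1 otherwise. □

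The next lemma allows us to push a variation down at one point without affecting the endpoint functionals.

**Lemma 3.3.** *Let $\lambda\in G$, let $Z_i$ be closed sets with $\operatorname{supp}\mu_i\subset Z_i\subset\Delta_i$, and let $t_0$ be an isolated point of $Z_j$. Suppose that either*

$$\omega=-1\ \text{ and }\ \mu_j(\{t_0\})=0,\qquad\text{or}\qquad\omega=-(t-t_0)^2\ \text{ and }\ p_j\ge3.$$

*Then there is $k\in W$ such that $Lk=0$, $z_j[k]=\omega$ near $t_0$, $z_j[k]=0$ near $Z_j\setminus\{t_0\}$, and $z_i[k]=0$ near $Z_i$ for $i\ne j$.*

*Proof.* Let $\mathcal D\supset W_0$ be the space of variations for which every $z_i$ vanishes near $Z_i$. Let $P_i$ be the restriction of $P$ to the $i$-th factor. Take a smooth function $\chi$ equal to 1 near $t_0$, whose support contains no other point of $Z_j$. We must show that $LP_j(\chi\omega)\in L\mathcal D$. So let a covector $\vartheta$ annihilate $L\mathcal D$. We prove that $\vartheta LP_j(\chi\omega)=0$.

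Under A2(ii), the annihilator of $LW_0$ has dimension at most one, and it contains the nonzero vector $(\alpha,\beta)$ of $\lambda$. By (1.5), $\vartheta LP_j(\chi\omega)$ is therefore a multiple of $\int\chi\omega\,d\mu_j=0$.

Under A2(i), put $T_i=\vartheta LP_i$. These distributions are supported in $Z_i$ and continuous in the norms of $W_2^{p_i}$. Since $k-Pz[k]\in W_0$,

$$\vartheta Lk=\sum_iT_i(z_i[k])\qquad\text{for all }k\in W. \tag{3.2}$$

Write $p=p_j$ and $c^l=c_j^l$. Near $t_0$, the distributions $T_i$ with $i\ne j$ vanish, while $T_j$ has the form $\zeta\mapsto\sum_{l<p}a_l\zeta^{(l)}(t_0)$.

Apply (3.2) to variations with $\bar x(0)=0$ and $\bar u$ supported in a small interval around $t_0$. To the left of this interval $\bar x=0$, and to the right $\bar x=\int B\bar u\,dt$. Hence, for some constant covector $\pi$,

$$\pi\int_0^TB\bar u\,dt+\sum_la_lc^l(t_0)\int_0^{t_0}B\bar u\,dt=0.$$

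So $\pi B(t)=0$ just to the right of $t_0$, and $(\pi+\sum a_lc^l(t_0))B(t)=0$ just to the left. If $B\in C^N$ near $t_0$ with $N\le p$, then

$$\sum_la_l\,c^l(t_0)B^{(i)}(t_0)=0,\qquad i\le N. \tag{3.3}$$

Differentiating the identities $c^lB=0$ and using $\dot c^l=c^{l+1}$, we get $c^lB^{(i)}=0$ for $l+i<p$, and $c^lB^{(i)}=(-1)^i\nu_j\ne0$ for $l+i=p$. Thus (3.3) with $i=1,\dots,N$ gives successively $a_{p-1}=\dots=a_{p-N}=0$.

Now $\widehat u\in C^{N-1}$ implies $B\in C^N$. In the first case of the lemma, Lemma 3.1 allows $N=p$, so all $a_l$ vanish. In the second it allows $N=p-2$, so $a_l=0$ for $l\ge2$. In both cases $T_j(\chi\omega)=0$. □

## 4. Proof of the Sufficiency

Suppose that the condition in Theorem 1.1 b) holds but (1.10) fails. Then there are processes $w_n=\widehat w+\varepsilon_nh_n\to\widehat w$ with $\varepsilon_n>0$, $\gamma(h_n)=1$ and $\sigma_n:=\sigma(w_n)=o(\varepsilon_n^2)$. We may assume that $h_n\to h$ weakly in $\mathcal H$. By (2.3) and (2.4), $h\in K$.

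Choose $\lambda\in G$ satisfying (1.11) if $h\ne0$, and any $\lambda\in G$ if $h=0$. Put

$$\zeta_{jn}=\frac{\Phi_j(t,x_n)+s_j}{\varepsilon_n},\qquad d_{jn}=\sigma_n-\Phi_j(t,x_n)=\sigma_n+s_j-\varepsilon_n\zeta_{jn}\ge0.$$

By (2.5), $\zeta_{jn}-z_j[h_n]\to0$ in $W_2^{p_j}$. Hence $\zeta_{jn}\to z_j:=z_j[h]$ in $C^{p_j-1}$. Applying $\lambda$ to (2.3), we obtain

$$\Omega[\lambda](h_n)+\frac2{\varepsilon_n^2}\sum_j\int d_{jn}\,d\mu_j\le o(1). \tag{4.1}$$

In particular, $\int d_{jn}\,d\mu_j=O(\varepsilon_n^2)$.

**4.1. The envelope term.** Fix $j$ and $t\in Z_j(h)$, and drop the index $j$. If $q\ge3$, the inequality $d_n(t+\varepsilon_n\theta)\ge0$ gives

$$\liminf\varepsilon_n^{-2}d_n(t)\ge\dot z(t)\theta-\tfrac12\ddot s(t)\theta^2\qquad\text{for all }\theta\in\mathbb R.$$

If $q\ge4$, $\ddot s(t)=\dot z(t)=0$ and $\ddot z(t)>0$, we add the two inequalities $d_n(t\pm\sqrt{\varepsilon_n}\,\theta)\ge0$. The terms with $\dot\zeta_n(t)$ cancel, and Corollary 3.2 gives

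$$\liminf\varepsilon_n^{-2}d_n(t)\ge\tfrac12\ddot z(t)\theta^2-\kappa(t)\theta^4.$$

Taking the supremum over $\theta$, we get $\liminf2\varepsilon_n^{-2}d_n(t)\ge e(t,h)$. In the remaining cases $e(t,h)=0$, and this inequality is trivial. By Fatou's lemma, (4.1) yields

$$\limsup\Omega[\lambda](h_n)+\Theta[\lambda](h)\le0. \tag{4.2}$$

**4.2. The Legendre term.** For $q_j=2$, put $S_j=\{t\in\Delta_j:\ \dot\mu_j(t)>c\}$, where $c$ is the constant from (1.7). Apply (1.7) to the vector $v-\sum1_{S_j}(t)D_j\,(\nu_jv)$; see (2.10). Since $R$ is bounded,

$$(Rv,v)\ge\tfrac c2|v|^2-C\sum_{q_j=2}1_{S_j}(t)\,(\nu_jv)^2\qquad\text{for all }v. \tag{4.3}$$

For $q_j=2$, the function $\phi=\varepsilon_n\zeta_{jn}$ equals $\sigma_n-d_{jn}$ on $S_j$, so $\int_{S_j}|\phi|\,dt=O(\varepsilon_n^2)$. Moreover, $\|\dot\phi\|_2=O(\varepsilon_n)$ and $\|\ddot\phi\|_\infty+\varepsilon_n=O(\|w_n-\widehat w\|)$. Lemma 8.1 with $b=\|w_n-\widehat w\|^{1/2}$ shows that $\dot\zeta_{jn}\to0$ in $L_2(S_j)$.

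By (2.2), $\nu_jy_n$ then converges strongly in $L_2(S_j)$, necessarily to $\nu_jy$. Therefore (2.6) and (4.3) give

$$\Omega[\lambda](h_n)\ge\Omega[\lambda](h)+\tfrac c2\|y_n-y\|_2^2+o(1).$$

If $h\ne0$, this and (4.2) contradict (1.11). If $h=0$, they give $\|y_n\|_2\to0$. The finite-dimensional components of $h_n$ also tend to zero, which contradicts $\gamma(h_n)=1$. The sufficiency is proved.

## 5. Necessary Conditions for Bounded Variations

We treat part a) and the necessity in part b) together. For $Y=(Y_i,Y_\eta,Y_j(\cdot))\in\mathcal Y$, put

$$\mathcal N(Y)=\max\Big\{\max_{i\in I}Y_i,\ \max_j\max_{[0,T]}Y_j\Big\}+C_1|Y_\eta|.$$

In case b), we add the number 0 to the list in braces. For a suitable $C_1$ and all small $h\in W$,

$$\mathcal N(\mathcal F(h))\ge c\,\gamma(h). \tag{5.1}$$

In case b) this follows from (1.10), with a new $c>0$. In case a) it holds with $c=0$. Indeed, by the Lyusternik theorem, a correction of size $O(|\eta|)$ restores the equality $\eta=0$, after which the maximum in braces cannot be negative.

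Let $\mathcal N_\Delta$ be defined like $\mathcal N$, with the maximum of $Y_j$ taken over $\Delta_j$ only. Let $M$ be the set of $\lambda\in\Lambda$ with $\langle\lambda,\cdot\rangle\le\mathcal N_\Delta$. It is convex and compact, and in case a) it does not contain zero.

For $h\in K$ and $t\in\Delta_j$, introduce Kawasaki's function [5]

$$\tau_j(t,h)=\limsup_{t'\to t}\frac{(z_j^+(t'))^2}{2s_j(t')}\qquad(0/0=0).$$

It is upper semi-continuous on $\Delta_j$.

**Lemma 5.1.** *There is a constant $C_0$ such that, for every small $\varrho>0$, the following holds with $c_\varrho=2c-C_0\varrho$. Let $M_\varrho$ be the compact set of $\lambda\in M$ such that $V\equiv0$ and, for almost all $t$ and all unit vectors $v$,*

$$\Gamma_{t,v}(\lambda):=(R(t)v,v)+\frac{C_0}\varrho\sum_{q_j=2}\dot\mu_j(t)\,|\nu_j(t)v|-c_\varrho\ \ge0.$$

*If $h\in K\cap W$ and all $\tau_j(\cdot,h)$ are bounded, then some $\lambda\in M_\varrho$ satisfies*

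$$\Omega[\lambda](h)+\sum_j\int\tau_j(t,h)\,d\mu_j\ge c_\varrho\gamma(h). \tag{5.2}$$

*Proof.* Let $\mathcal T\subset(0,T)$ be the set of points that, for all $\lambda$ in the span of $\Lambda$, are Lebesgue points of $R$ and $\dot\mu_j$ at which the variations of the singular parts of $\mu_j$ have zero derivative. This set has full measure, because the span is finite-dimensional.

Put $M^0=\{\lambda\in M:V\equiv0\}$. We claim that for any finite family of points $t_i\in\mathcal T$, unit vectors $v_i$ and weights $a_i>0$,

$$\max_{\lambda\in M^0}\Big(\Omega[\lambda](h)+\sum_j\int\tau_j\,d\mu_j-c_\varrho\gamma(h)+\sum_ia_i\Gamma_{t_i,v_i}(\lambda)\Big)\ge0. \tag{5.3}$$

Given this claim, the minimax theorem [17], used as in [1, Sec. 3], provides a single $\lambda\in M^0$ that serves for all families. Since the weights may be arbitrarily large or small, this $\lambda$ belongs to $M_\varrho$ and satisfies (5.2).

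The matrix functions $V[\lambda]$ are continuous and span a finite-dimensional space. By adding finitely many pairs $(t_i,v_i)$, whose weights are sent to zero at the end, we may therefore assume:

$(*)$ if $V[\lambda](t_i')v_i=0$ for all $i$, where each $t_i'$ is sufficiently close to $t_i$, then $V[\lambda]\equiv0$.

*Step 1. Oscillations.* Fix a Lipschitz function $b$ that is positive on $(0,1)$, zero elsewhere, and has $\int b^2=1$. For small $\ell>0$, the functions

$$\omega_i(t)=\sqrt{a_i/\ell}\;\,b\Big(\frac{t-t_i}\ell-i\Big)v_i$$

are carried by disjoint open intervals in $(0,T)$. Fix $\ell$, and put $N_i=\|\omega_i\|_\infty/\varrho$ and $\delta_i=N_i\varepsilon$, where $\varepsilon\to0$. Let

$$\theta_i(t)=\sqrt2\sum_{n=1}^{d+1}\theta_{in}\sin nt,\qquad\sum_n\theta_{in}^2=1,$$

and let $\tilde\theta_i$ be the primitive of $\theta_i$ with zero mean. The mean of $\theta_i^2$ is 1. All limits below are uniform in the coefficients $\theta_{in}$.

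Let $k_i^0$ be the variation with $\bar x(0)=0$ and $y=\omega_i(t)\theta_i(t/\delta_i)$. Let $\zeta_{ij}$ be the $p_j$-fold primitive of $\nu_jy$ with zero initial values. Put

$$k_i=k_i^0+P(\zeta_i-z[k_i^0]).$$

By (2.2), the $p_j$-th derivative of $\zeta_{ij}-z_j[k_i^0]$ equals $-c_j^{p_j}\bar\xi$. It has a bounded derivative, and it tends to zero uniformly by the Riemann–Lebesgue lemma. So the correction $k_i-k_i^0$ is bounded in $W$ and tends to zero in $\mathcal H$.

The variation $k_i$ is linear in the $d+1$ coefficients $\theta_{in}$. For every $\varepsilon$, we choose them so that $Lk_i=0$. Put $k=\sum k_i$ and $k^0=\sum k_i^0$. Then $k\to0$ weakly in $\mathcal H$ and $\varepsilon\|k\|\le C\varrho+o(1)$. Since $\nu_j\omega_i$ is Lipschitz, integration by parts shows that on $O_j$,

$$|z_j[k]|\le C\varepsilon\sum_iN_i|\nu_j\omega_i|+o(\varepsilon)\ \text{ if }q_j=2,\qquad z_j[k]=o(\varepsilon)\ \text{ if }q_j\ge3. \tag{5.4}$$

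These constants $C$ depend only on the problem and the reference process.

For $k^0$, the vectors $y$ and $\bar u$ are collinear at each instant, so the first sum in (2.7) vanishes. Since $h+k-k^0$ is bounded in $W$, formulas (2.7)–(2.9) show that $Q(h+k)$ is bounded and that its state components are uniformly Lipschitz. Passing to a sequence of $\varepsilon$, we may assume that $Q(h+k)\to Q_*$ in $\mathcal Y$.

*Step 2. Goh directions.* Let $\tilde\omega_i$ be arbitrary Lipschitz vector functions carried by the same intervals as $\omega_i$. Let $\tilde k$ be the variation with $\bar x(0)=0$ and $y=\sum\delta_i\tilde\omega_i(t)\tilde\theta_i(t/\delta_i)$. It is bounded in $W$ and tends to zero in $\mathcal H$. Also, $\mathcal F'\tilde k=o(\varepsilon)$ by (2.2) and the Riemann–Lebesgue lemma. By (2.4),

$$Q(h+k+\tilde k)=Q(h+k)+2Q(k^0,\tilde k)+o(1).$$

Only the first sum in (2.7) contributes to the limit of $Q(k^0,\tilde k)$. The mean of $\tilde\theta_i\theta_i'$ is $-1$, so this limit $\mathcal L(\tilde\omega)$ is the contribution to $Q$ of

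$$A(t)=\int_0^t\sum_{i,a,b}\omega_{ia}\tilde\omega_{ib}\,G_{ab}\,dt.$$

It is linear in $\tilde\omega$, and for $\lambda\in\Lambda$,

$$\langle\lambda,\mathcal L(\tilde\omega)\rangle=\sum_{i,a,b}\int_0^TV_{ab}\,\omega_{ia}\tilde\omega_{ib}\,dt. \tag{5.5}$$

*Step 3. Duality.* For arbitrary $g\in W$, put $h_\varepsilon=\varepsilon(h+k+\tilde k)+\varepsilon^2g$. Then $\|h_\varepsilon\|\le C\varrho+o(1)$ and $\varepsilon^{-2}\gamma(h_\varepsilon)\to\gamma_*:=\gamma(h)+\sum a_i$. By (2.3) and (2.4), up to an error of norm at most $(C\varrho\gamma_*+o(1))\varepsilon^2$,

$$\mathcal F(h_\varepsilon)=\mathcal F(0)+\varepsilon\mathcal F'(h+k)+\varepsilon^2\big(\tfrac12Q_*+\mathcal L(\tilde\omega)+\mathcal F'g\big).$$

Take continuous functions $\tilde\tau_j$ with $\tilde\tau_j\ge\tau_j$ on $\Delta_j$. Let $Y_0\in\mathcal Y$ have zero endpoint components and state components $\frac12\tilde\tau_j$, increased by $C\sum_iN_i|\nu_j\omega_i|$ when $q_j=2$.

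Insert $h_\varepsilon$ into (5.1) and divide by $\varepsilon^2$. Outside any neighborhood of $\Delta_j$, the $j$-th component tends to $-\infty$. Near $\Delta_j$ we use (5.4) and the inequality $-s_j+\varepsilon z_j\le\varepsilon^2(z_j^+)^2/(4s_j)$. Since $h\in K$ and $Lk=0$, we obtain in the limit

$$\mathcal N_\Delta\big(Y_0+\tfrac12Q_*+\mathcal L(\tilde\omega)+\mathcal F'g\big)\ge(c-C\varrho)\gamma_*\qquad\text{for all }\tilde\omega,\ g.$$

By the Hahn–Banach theorem, some linear functional $\lambda\le\mathcal N_\Delta$ annihilates all $\mathcal L(\tilde\omega)+\mathcal F'g$ and satisfies $\langle\lambda,2Y_0+Q_*\rangle\ge2(c-C\varrho)\gamma_*$. Thus $\lambda\in M$, and by (5.5) and $(*)$, $\lambda\in M^0$. Formula (2.6) now gives

$$\langle\lambda,Q_*\rangle=\Omega[\lambda](h)+\sum_i\int_0^T(R\omega_i,\omega_i)\,dt.$$

Finally, let $\tilde\tau_j\downarrow\tau_j$ on $\Delta_j$ and $\ell\to0$. Then $\int(R\omega_i,\omega_i)\,dt\to a_i(R(t_i)v_i,v_i)$, and

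$$N_i\int|\nu_j\omega_i|\,d\mu_j\le\frac{Ca_i}{\varrho\,\ell}\int_{\operatorname{supp}\omega_i}|\nu_jv_i|\,d\mu_j\ \to\ \frac{Ca_i}\varrho\,\dot\mu_j(t_i)\,|\nu_j(t_i)v_i|.$$

All these limits are uniform on $M$, since the expressions are linear in the finite-dimensional parameter $\lambda$. This proves (5.3) for a sufficiently large $C_0$. □

We record what the lemma gives in the two cases.

In case b), fix $\varrho$ with $c_\varrho\ge c$. The inequalities $\Gamma_{t,v}\ge0$ then imply (1.7) with a smaller constant. Taking $h=0$ in the lemma, we get

$$\varnothing\ne M_\varrho\subset G. \tag{5.6}$$

In case a), fix $\lambda_0\in G$, with the constant $c_0$ in (1.7). Then

$$M_\varrho+(3C_0\varrho/c_0)\,\lambda_0\subset G. \tag{5.7}$$

Indeed, test (1.7) for such a sum, with a sufficiently small constant, on a unit vector $v$ that it allows. The second summand contributes at least $3C_0\varrho$ to $(Rv,v)$, and the first at least $-2C_0\varrho$.

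## 6. Approximation of Critical Variations

Lemma 5.1 concerns only bounded variations with bounded $\tau_j$. Moreover, at a flat tangency $\tau_j$ can exceed $e_j$. The following lemma removes both defects. Its finite-dimensional correction is in the spirit of the density arguments in [1, Lemma 2.3] and [18].

**Lemma 6.1.** *Let $\lambda\in G$, $h\in K$ and $\Theta[\lambda](h)<\infty$. Then there are $h_n\in K\cap W$ and numbers $\epsilon_n\to0$ such that $h_n\to h$ in $\mathcal H$, all $\tau_j(\cdot,h_n)$ are bounded, and*

$$\tau_j(t,h_n)\le(1+\epsilon_n)\,e_j(t,h)\qquad\text{for all }j\text{ and }t\in\Delta_j. \tag{6.1}$$

*Proof.* We work with all constraints at once and drop the index $j$. Let $z=z[h]$ and $Z=Z(h)$. Let $E\subset Z$ be the closed set where $z,\dot z,\dots,z^{(p-1)}$ all vanish. Each point of $Z\setminus E$ is an isolated zero of $z$ of some multiplicity less than $p$, and such points can accumulate only at $E$.

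Taylor's formula gives the following fact.

$(**)$ Let $S\subset\Delta\setminus E$ be compact. If $\phi\in C^{p-1}$ vanishes at each point of $S\cap Z$ with at least the multiplicity of $z$, then $|\phi|\le C_S\|\phi\|_{C^{p-1}}|z|$ in a neighborhood of $S$.

*Step 1. Cutting off near $E$.* By Lemma 8.2, there are smooth functions $0\le\chi_n\le1$ that vanish near $E$, equal 1 outside the $1/n$-neighborhood of $E$, and satisfy $\chi_nz\to z$ in $W_2^p$. They can be chosen so that $\chi_n>0$ at every point of the finite set $Z\cap\operatorname{supp}\chi_n$. If $E$ is empty, take $\chi_n=1$.

Choose a smooth function $\tilde z_n$ with the same $(p-1)$-jets as $z$ on this finite set. By $(**)$, we can take it so close to $z$ in $W_2^p$ that $\chi_n\tilde z_n\to z$ in $W_2^p$ and $|\tilde z_n-z|\le|z|/n$ near $\Delta\cap\operatorname{supp}\chi_n$. Take any $\tilde h_n\in W$ converging to $h$ in $\mathcal H$, and put

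$$h_n^0=\tilde h_n+P(\chi_n\tilde z_n-z[\tilde h_n]).$$

Then $h_n^0\to h$, and $z[h_n^0]=\chi_n\tilde z_n$ near $\Delta$.

*Step 2. Restoring the endpoint functionals.* Let $\mathcal D(h)$ be the linear space of all $k\in W$ such that $z[k]$ vanishes near $E$ and has at least the multiplicity of $z$ at each point of $Z\setminus E$. It contains every $h_n^0$. Hence $Lh$ belongs to the finite-dimensional space $L\mathcal D(h)$.

Fix $k_1,\dots,k_N\in\mathcal D(h)$ whose images form a basis of $L\mathcal D(h)$. Adding to $h_n^0$ a combination of the $k_i$ with coefficients tending to zero, we obtain $h_n^1\to h$ with $Lh_n^1=Lh$.

The functions $z[k_i]$ vanish in a fixed neighborhood of $E$, outside which $\chi_n=1$ for large $n$. By $(**)$, there are $\epsilon_n'\to0$ such that

$$|z[h_n^1]-\chi_nz|\le\epsilon_n'\,\chi_n|z|\qquad\text{near }\Delta.$$

Thus, for large $n$, $z[h_n^1]$ has the sign of $\chi_nz$ near $\Delta$, so $h_n^1\in K$. Moreover,

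$$\tau(t,h_n^1)\le(1+\epsilon_n')^2\,\tau(t,h),$$

and $\tau(\cdot,h_n^1)$ vanishes outside the finite set $Z\cap\operatorname{supp}\chi_n$. The points of this set are isolated in $Z(h_n^1)$.

*Step 3. The remaining zeros.* Let $t_0$ be a point of this finite set. Since $t_0\notin E$, we have $p\ge2$, and also $p\ge3$ if $\dot z(t_0)=0$. By Corollary 3.2, the following cases are exhaustive; all functions are evaluated at $t_0$.

1. Either $\ddot s>0$, or $\ddot s=\dot z=0<\kappa$. Then $\tau(t_0,h)=e(t_0,h)<\infty$ by Taylor's formula.
2. We have $\ddot s=\dot z=\kappa=0$ and $\ddot z<0$. Then $\tau(t_0,h)=0$.
3. Either $\ddot s=0\ne\dot z$, or $\ddot s=\dot z=\kappa=0<\ddot z$. Then $e(t_0,h)=\infty$, and therefore $\mu(\{t_0\})=0$. Put $\omega=-1$.
4. We have $\ddot s=\dot z=\kappa=\ddot z=0$. Put $\omega=-(t-t_0)^2$.

At every point of type 3 or 4, apply Lemma 3.3 with the sets $Z_j(h_n^1)$. Let $k$ be the sum of the resulting variations, and put $h_n=h_n^1+\delta k$ with a small $\delta>0$. Then $Lh_n=Lh$.

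Near $Z(h_n^1)$ we have $z[k]\le0$. On the rest of $\Delta$, the function $z[h_n^1]$ is bounded above by a negative constant. So, for small $\delta$, $h_n\in K$ and $\tau$ has not increased anywhere. Near the points of types 3 and 4 we now have $z[h_n]\le0$, so $\tau(\cdot,h_n)$ vanishes at these points. This gives (6.1) and the boundedness of $\tau(\cdot,h_n)$. Choosing $\delta$ so that also $\gamma(\delta k)\le1/n$, we finish the proof. □

*End of the proof of Theorem 1.1.* The set $G$ is nonempty, by assumption in case a) and by (5.6) in case b). Let $h\in K$. If $\Theta[\lambda](h)=+\infty$ for some $\lambda\in G$, there is nothing to prove.

Otherwise, $\lambda\mapsto\sum\int e_j(t,h)\,d\mu_j$ is a finite linear function on the span of $G$, and hence is continuous there. By (5.6) and (5.7), this span contains $M_\varrho$. Apply Lemma 5.1 to the variations $h_n$ from Lemma 6.1, and pass to the limit in the compact set $M_\varrho$. We obtain $\lambda_\varrho\in M_\varrho$ with

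$$\Omega[\lambda_\varrho](h)+\Theta[\lambda_\varrho](h)\ge c_\varrho\gamma(h).$$

In case b), this gives (1.11) for $h\ne0$. In case a), let $\varrho\to0$. Any limit point of $\lambda_\varrho$ lies in $M$, and so is nonzero. It lies in the closure of $G$ by (5.7), and it satisfies (1.9). □

## 7. On Problems Nonlinear in the Control

Let Problem B be obtained from Problem A by replacing (1.3) with $\dot x=f(t,x,y)$, where $y\in L_\infty^r$ is now the control and $f$ is smooth. Its natural order is $\gamma_0=|\bar x(0)|^2+\int_0^T|\bar y|^2dt$.

Let $(\widehat x,\widehat y)$ be an admissible process with Lipschitz continuous $\widehat y$. We *lift* the problem by declaring $y$ a state variable and adding the relations

$$\dot y=u,\qquad y(0)=\widehat y(0),\qquad y(T)=\widehat y(T).$$

The result is a Problem A. A state constraint of order $p\ge1$ in Problem B has order $p+1$ in it.

The adjoint variable of $y$ vanishes identically, so both problems have the same multipliers, and $V=0$, $R=-H_{yy}$. The cone $K$ and the form $\Omega[\lambda]$ become the usual critical cone in $\mathbb R^n\times L_2^r$ and the usual second variation of Problem B. We define $\Theta$ by means of the lifted problem. Call a multiplier *strictly Legendre* if $-H_{yy}(t)\ge\text{const}>0$ almost everywhere.

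**Theorem 7.1.** *Let $\widehat y$ be Lipschitz continuous, and let the lifted process satisfy A1 and A2. If Problem B has a first order state constraint, assume also that all nonzero multipliers are strictly Legendre. Then the following are equivalent.*

*a) For some $c>0$, the estimate $\sigma\ge c\gamma_0$ holds for all processes of Problem B close to $(\widehat x,\widehat y)$ in the norm $|x(0)|+\|y\|_\infty$.*

*b) Strictly Legendre multipliers exist, and for every nonzero $h\in K$ one of them satisfies $\Omega[\lambda](h)+\Theta[\lambda](h)>0$.*

*Proof.* Under these assumptions, $G$ is exactly the set of strictly Legendre multipliers. The violation function of the lifted problem bounds the deviations of $y(0)$ and $y(T)$. Hence a) implies (1.10) for the lifted problem, and b) follows from Theorem 1.1.

Conversely, let b) hold. In Problem B, the increment of the state is $O(\sqrt{\gamma_0})$ uniformly in $t$. Taylor's formula therefore gives (2.3)–(2.5) with $\gamma_0$ in place of $\gamma$ and $\|h\|=|\bar x(0)|+\|\bar y\|_\infty$. Also, (2.6) holds with $V=0$, and Corollary 3.2 applies through the lifted problem.

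These are the only facts used in Section 4, apart from the estimate on the sets $S_j$. That estimate is now unnecessary, because $R\ge c$ on all vectors. So the argument of Section 4 proves a). □

In particular, for one regular state constraint of order at least two that is inactive at the endpoints, Theorem 7.1 characterizes quadratic growth at any admissible process with a Lipschitz control. The endpoint constraints are arbitrary, and the contact points may accumulate as in [13].

## 8. Appendix

**Lemma 8.1.** *For $\phi\in W_\infty^2[0,T]$, any measurable set $S\subset[0,T]$ and any $b>0$,*

$$\int_S\dot\phi^2dt\le b\int_S|\phi|\,dt+\frac Cb\big(\|\ddot\phi\|_\infty+\|\dot\phi\|_2\big)\|\dot\phi\|_2^2,$$

*where $C$ depends only on $T$.*

*Proof.* Outside the set $U=\{b|\phi|<\dot\phi^2\}$ we have $\dot\phi^2\le b|\phi|$. So it suffices to estimate the integral over $U$.

Let $g=\max\{-\dot\phi^2/b,\ \min\{\phi,\dot\phi^2/b\}\}$. This function is Lipschitz, and $|g|\le\dot\phi^2/b$. On $U$ we have $\dot g=\dot\phi$, and almost everywhere outside $U$ we have $|\dot g|\le2|\dot\phi\ddot\phi|/b$. Integrating $\int_0^T\dot\phi\dot g\,dt$ by parts, we obtain

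$$b\int_U\dot\phi^2dt\le2\|\dot\phi\|_\infty^3+3\|\ddot\phi\|_\infty\|\dot\phi\|_2^2 .$$

Finally, differentiation of $|\dot\phi|^3$ gives $\|\dot\phi\|_\infty^3\le T^{-3/2}\|\dot\phi\|_2^3+3\|\ddot\phi\|_\infty\|\dot\phi\|_2^2$. □

The next lemma is the elementary one-dimensional case of spectral synthesis in Sobolev spaces [15].

**Lemma 8.2.** *Let $z\in W_2^p[0,T]$ vanish, together with its derivatives up to order $p-1$, on a nonempty closed set $E$. Let $Z'$ be a countable set disjoint from $E$. Then, along some sequence $\delta\to0$, there are smooth functions $0\le\chi_\delta\le1$ such that $\chi_\delta=0$ near $E$, $\chi_\delta=1$ where $\operatorname{dist}(t,E)\ge3\delta$, $\chi_\delta>0$ on $Z'\cap\operatorname{supp}\chi_\delta$, and $\chi_\delta z\to z$ in $W_2^p$.*

*Proof.* Convolve the indicator of $\{t\in\mathbb R:\operatorname{dist}(t,E)>2\delta\}$ with a standard mollifier that is positive exactly on $(-\delta,\delta)$. The result $\chi_\delta$ satisfies $|\chi_\delta^{(i)}|\le C\delta^{-i}$. The boundary points of $\{\chi_\delta>0\}$ lie at distance $\delta$ from $E$, so they avoid $Z'$ for all but countably many $\delta$.

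Let $E_\delta$ be the $3\delta$-neighborhood of $E$ in $[0,T]$. Repeated use of the Poincaré inequality on the intervals adjacent to $E$ gives

$$\|z^{(i)}\|_{L_2(E_\delta)}\le C\delta^{p-i}\|z^{(p)}\|_{L_2(E_\delta)},\qquad i\le p.$$

Hence $\|(1-\chi_\delta)z\|_{W_2^p}\le C\|z^{(p)}\|_{L_2(E_\delta)}$. This tends to zero, because $z^{(p)}=0$ almost everywhere on $E$. □
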